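\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{mathtools, amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\le{\leqslant}
\def\ge{\geqslant}
\def\dd{\mathrm d}
\def\EE{\mathbb E}
\def\TT{\mathcal T}
\def\one{\mathbf 1}
\def\eps{\varepsilon}
\def\Oh{\widehat O}

\begin{document}

\title{Maintaining Sharp Local-Entropy Bounds\\under Insertions and Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin and Wang recently tightened pessimistic join-size estimates by bounding the local entropies of a table with caterpillar moments. Tables change, however, and an outdated moment is no longer an upper bound. We show that, under the online matrix--vector conjecture, some of the moments they use cannot be maintained on $n$-row tables within a factor $n^{1/10}$ in time $n^{1/10}$ per update. We then show that something at least as tight can be maintained, namely the best possible constant in the same inequality. The method has four steps.
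1.~Split the table into nearly regular pieces, which give a sampler and a rough estimate.
2.~Keep a set of rows whose removal brings the constant below a threshold.
3.~Shrink this set by passing messages on small random trees around it.
4.~Repeat until the set is empty or the constant is found to stay large.

For any fixed nonnegative combination of entropies of a row given some of its columns, and any fixed $\eps > 0$, this maintains the best constant within $\eps$, with high probability, in amortized time $\exp(O(\sqrt{\log n}\log\log n)) = n^{o(1)}$ per insertion or deletion. Special cases are fully dynamic $(1+\eps)$-approximations of the largest eigenvalue of a graph and, for fixed $p \ge q \ge 1$, of the $\ell_p \to \ell_q$ norm of a $0/1$ matrix.
\end{abstract}

\section{Introduction}

A query optimizer must choose how to compute a join before it knows how large the result is. Take the triangle query
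\begin{equation}
Q \coloneqq R(A, B) \land S(B, C) \land T(C, A). \label{triangle}
\end{equation}
A \emph{pessimistic estimate} is an upper bound on $|Q|$ computed from a few numbers stored with each table. These numbers have two jobs.
\begin{itemize}
\item They should be small, so that the bound is informative.
\item They should stay correct while rows are inserted and deleted.
\end{itemize}
Recent progress has concentrated on the first job. This paper does both at once.

\subsection{Past Works}

The AGM bound \cite{AGM} stores only the table sizes. Abo Khamis, Nakos, Olteanu, and Suciu \cite{ANOS} store the star moments $\sum_a \dd(a)^p$, where $\dd$ denotes degree. Lin and Wang extended stars to bi-stars \cite{AMBI} and then, guided by Sidorenko's conjecture, to caterpillars \cite{LW}. Their moments $\mathsf V$, $\mathsf N$, and $\mathsf W$ have spines of three, four, and five vertices. For example,
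\[
\mathsf N_{pqrs}(R) \coloneqq \sum_{R(a,b) \land R(c,b) \land R(c,d)} \dd(a)^p \dd(b)^q \dd(c)^r \dd(d)^s .
\]
Apart from stars with $p < 1$, each moment is used through an inequality
\begin{equation}
\alpha H(Y|X) + I(X;Y) + \beta H(X|Y) \le \ln(\text{moment}), \qquad \alpha, \beta \ge 1, \label{local}
\end{equation}
valid for every random row $(X,Y)$ of the table. For $\mathsf N_{pqrs}$ we have $\alpha = p+r+2$ and $\beta = q+s+2$. A linear program combines these inequalities with Shannon's. For \eqref{triangle}, averaging $H(X,Y,Z) \le H(X,Y) + H(Z|Y)$ over the six orders of the variables leads to $\alpha = \beta = 3/2$.

The best possible right-hand side of \eqref{local} is given by a matrix norm, by the duality between entropy inequalities and Brascamp--Lieb inequalities \cite{CC}. On a fixed table it can be computed by power iteration \cite{Boyd,BV}.

Less is known for changing tables. Star moments need only degree counters. Maintaining exact join sizes takes polynomial time per update for all but the hierarchical queries, under the online matrix--vector (OMv) conjecture \cite{HKNS,BKS}; see \cite{HL} for recent upper bounds. The best-studied matrix norm is the largest singular value. Algebraic methods maintain it with polynomial update time \cite{FS}. Adil and Saranurak \cite{AS} maintain a $(1+\eps)$-approximation for positive semidefinite matrices under updates that only decrease the matrix. Dynamic densest-subgraph algorithms \cite{SW} allow both kinds of updates, but even the directed density matches the singular value only up to a logarithmic factor \cite{KV}. We know of no earlier fully dynamic $(1+\eps)$-approximation with subpolynomial update time, even for the largest eigenvalue of a graph.

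\subsection{This Work's New Contribution}

Let $R$ be a table with any fixed number of columns. Fix sets of columns $S_1, \dotsc, S_k$, possibly empty, and weights $w_i > 0$ that sum to $1$. The \emph{sharp constant} of $R$ is
\begin{equation}
\Lambda(R) \coloneqq \max_{\mathbf X} \sum_{i=1}^k w_i H(\mathbf X \mid \mathbf X_{S_i}), \label{sharp}
\end{equation}
where $\mathbf X$ is a random row of $R$ with an arbitrary distribution. The left-hand side of \eqref{local} equals
\[
H(X,Y) + (\alpha - 1) H(Y|X) + (\beta - 1) H(X|Y).
\]
So for suitable weights, $(\alpha+\beta-1)\Lambda(R)$ is the least valid right-hand side of \eqref{local}. No caterpillar, tree, or other statistic can improve it. As the spine of a caterpillar grows and its leaves stay fixed, the normalized left-hand side tends to $\frac12 H(Y|X) + \frac12 H(X|Y)$, which is also of the form \eqref{sharp}.

Throughout, tables start empty and never have more than $n$ rows, where $n$ is known and large. An \emph{update} inserts or deletes one row. Comparisons and real arithmetic, including $\exp$ and $\ln$, take unit time. Hidden constants depend only on parameters declared fixed.

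\begin{theorem}[main] \label{thm:main}
Fix the $S_i$, the $w_i$, and $0 < \eps \le 1$. There is a randomized data structure with amortized update time
\[
\exp\bigl(O(\sqrt{\log n}\,\log\log n)\bigr)
\]
that outputs a number $\widehat\Lambda$ after each update. Whenever $R$ is nonempty,
\[
\Lambda(R) \le \widehat\Lambda \le \Lambda(R) + \eps
\]
holds with probability $1 - n^{-\omega(1)}$. The updates may depend on earlier outputs.
\end{theorem}

\begin{corollary} \label{cor:norm}
With the same amortized time and success probability, each of the following can be maintained within any fixed factor $1+\eps$:
\begin{itemize}
\item the largest adjacency eigenvalue of an undirected graph with at most $n$ edges;
\item the $\ell_p \to \ell_q$ norm of a $0/1$ matrix with at most $n$ ones, for fixed $1 \le q \le p \le \infty$.
\end{itemize}
\end{corollary}

\begin{corollary} \label{cor:join}
Fix a join query, $\eps > 0$, and finitely many inequalities \eqref{local} for which the linear program is bounded. With the same amortized time and success probability, one can maintain an upper bound on the join size that is at most $1+\eps$ times the bound from this program, whatever valid moments it uses.
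\end{corollary}

One might expect the moments to be easier to maintain than the optimum they approximate. The next theorem shows otherwise. It covers $\mathsf N_{2002}$ and $\mathsf N_{3003}$, both used in the simulations of \cite{LW}.

\begin{theorem} \label{thm:hard}
Fix a real $p \ge 2$ and assume the OMv conjecture. No data structure with amortized update time $O(n^{1/10})$ maintains $\mathsf N_{p00p}(R)$ within a factor $n^{1/10}$, even if each output may be wrong with probability $1/3$.
\end{theorem}

The proof of Theorem~\ref{thm:main} never stores an optimal distribution. It uses the following fact. If removing a set $E$ of rows lowers $\Lambda$ noticeably, then the random walk defined by an optimal distribution returns to $E$ quickly. So $\Lambda$ can be detected from shallow samples around $E$, in time almost linear in $|E|$ rather than in $|R|$.

Several tools are borrowed. The pieces follow Alon et al.\ \cite{ANSTV} and are updated by the method of Bentley and Saxe \cite{BS}. The random trees are a form of sparse sampling \cite{KMN}. Sampling walks between terminals is known from dynamic Schur complements \cite{DGGP}. The outer loop resembles iterative compression \cite{RSV} and the periodic recomputation of \cite{GP}.

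Section~\ref{sec:frame} collects the static facts and derives the corollaries. Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}. Section~\ref{sec:piece} builds the pieces, Section~\ref{sec:tree} builds the shrinking procedure, and Section~\ref{sec:main} proves Theorem~\ref{thm:main}.

\section{The Information-Theoretical Framework} \label{sec:frame}

The \emph{$i$-block} $[t]_i$ of a row $t$ is the set of rows of the table that agree with $t$ on $S_i$. If $\mathbf X$ has distribution $\mu$, the objective of \eqref{sharp} is
\[
\Phi(\mu) \coloneqq \sum_t \mu(t) \sum_i w_i \ln \frac{\mu([t]_i)}{\mu(t)} .
\]
We have $0 \le \Lambda(R) \le \ln n$ for nonempty $R$, and we put $\Lambda(\emptyset) = -\infty$. Adding rows never decreases $\Lambda$. The two lemmas of this section are standard, and we prove them in the form needed later.

\subsection{From Local Entropy to Norms}

\begin{lemma} \label{lem:norm}
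Let $R$ be nonempty and let $\mu$ maximize $\Phi$. Then
\begin{equation}
\prod_i \mu([t]_i)^{w_i} = e^{\Lambda(R)} \mu(t) \qquad \text{whenever } \mu(t) > 0. \label{kkt}
\end{equation}
Moreover, $e^{\Lambda(R)}$ is the least constant such that all finitely supported $y_i \ge 0$ satisfy
\begin{equation}
\sum_{t \in R} \prod_i y_i(t_{S_i})^{w_i} \le e^{\Lambda(R)} \prod_i \Bigl( \sum_v y_i(v) \Bigr)^{w_i}. \label{norm}
\end{equation}
\end{lemma}

\begin{IEEEproof}
The partial derivative of $\Phi$ in $\mu(t)$ is $\sum_i w_i \ln(\mu([t]_i)/\mu(t))$. At a maximizer these derivatives agree on the support. Their $\mu$-average is $\Phi(\mu) = \Lambda(R)$, which gives \eqref{kkt}.

For \eqref{norm}, scale each $y_i$ to have sum $1$ and let $Z > 0$ be the left-hand side. Draw $\mathbf X$ with probability proportional to its summand. Gibbs' inequality gives
\[
\ln Z = H(\mathbf X) + \sum_i w_i \EE \ln y_i(\mathbf X_{S_i}) \le H(\mathbf X) - \sum_i w_i H(\mathbf X_{S_i}) \le \Lambda(R).
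\]
By \eqref{kkt}, the marginals of $\mu$ attain equality.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:norm}]
View the matrix as a table $R(A,B)$. Give the column sets $\{A\}$, $\{B\}$, and $\emptyset$ the weights $1 - 1/q$, $1/p$, and $1/q - 1/p$, omitting zero weights. By Lemma~\ref{lem:norm} and H\"older duality, $e^{\Lambda(R)}$ is the $\ell_p \to \ell_q$ norm. For an adjacency matrix and $p = q = 2$, this is the largest eigenvalue. Apply Theorem~\ref{thm:main}.
\end{IEEEproof}

\subsection{From Local Entropy to Message Passing}

For $u \colon R \to \mathbb R$, define
\[
(\TT u)(t) \coloneqq \sum_i w_i \ln \sum_{t' \in [t]_i} e^{u(t')} .
\]

\begin{lemma} \label{lem:super}
Let $0 < \gamma \le 1$ and $M \coloneqq \gamma^{-1} \ln^2 n + \ln(1/\gamma)$. There is a function $u \colon R \to [\ln(1/\gamma), M]$ such that $\TT u \le u + \Lambda(R) + \gamma$.
\end{lemma}

\begin{IEEEproof}
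Assume $R \ne \emptyset$ and put $\sigma = \gamma / \ln n$. The map $\TT$ is monotone and commutes with adding constants. So $(1-\sigma)\TT$ is a contraction in the maximum norm and has a fixed point $u$. From $u \le \TT u \le \max u + \ln n$ we get $0 \le u \le \sigma^{-1} \ln n$.

Let $Z = \sum_t e^{u(t)}$ and $\mu = e^u / Z$. Since $\TT u - u = \sigma \TT u$,
\[
\Lambda(R) \ge \Phi(\mu) = \sigma \EE_\mu \TT u \ge \sigma \EE_\mu u = \sigma(\ln Z - H(\mu)) \ge \sigma \ln Z - \gamma .
\]
Hence $\TT u - u = \sigma \TT u \le \sigma \ln Z \le \Lambda(R) + \gamma$. Now add $\ln(1/\gamma)$ to $u$.
\end{IEEEproof}

\subsection{Linear Programming}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:join}]
If a table is empty, output $0$. Otherwise, replace each right-hand side of \eqref{local} by $(\alpha+\beta-1)\widehat\Lambda$, computed with accuracy $\eps'$. The inequalities stay valid, and each right-hand side exceeds any other valid one by at most $O(\eps')$. By duality, the value of the program is the minimum of finitely many fixed nonnegative combinations of the right-hand sides. So it increases by at most $O(\eps')$. Take $\eps'$ small enough.
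\end{IEEEproof}

The gain over a moment can be polynomial. Let $R = S = T$ be the symmetric edge relation of a clique on $d^{3/4}$ vertices with $d$ leaves attached to each vertex. For $\alpha = \beta = 3/2$, the bi-star moment $\sum_{R(a,b)} \sqrt{\dd(a)\dd(b)}$ is $\Theta(d^{5/2})$. Split $R$ into the clique and the two directions of the leaf edges. On each part the left-hand side of \eqref{local} is at most $\frac94 \ln d$, and $e^\Lambda$ is subadditive by Lemma~\ref{lem:norm}. So the sharp constant bounds \eqref{triangle} by $O(d^{9/4})$, which is its true order.

\section{Maintaining Caterpillars} \label{sec:hard}

Short spines are easy to approximate. Store for each $a \in A$ a degree that is refreshed only when it is off by a factor $1+\eps$. A refresh notifies all neighbors of $a$, and it is paid for by the $\Omega(\eps\, \dd(a))$ updates that caused it. This keeps every sum $\sum_{a : R(a,b)} \dd(a)^p$ approximately correct, and hence also the bi-star moments and $\mathsf V$. The difficulty starts at $\mathsf N$.

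We use the following result of Henzinger, Krinninger, Nanongkai, and Saranurak \cite{HKNS}. An algorithm receives a Boolean $m \times m$ matrix $G$ and then $m$ pairs of Boolean vectors $(u,v)$. It must decide whether $u^\top G v > 0$ before it sees the next pair. Under the OMv conjecture, no algorithm does this in total time $O(m^{3-\eta})$ with error probability at most $1/3$, for any constant $\eta > 0$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:hard}]
By padding, assume $m = r^{10}$ for an integer $r$. Put $\ell = r^3$ and $\Delta = \ell^3$. Cut $G$ into submatrices of size $r^2 \times r^2$, and build one table for each as follows.

Let $B_0$ contain $r$ copies of each row index, and let $A_0$ contain $r$ copies of each column index. Both sets have size $\ell$. Join two copies if the matrix entry is $1$. Add hubs $a^* \in A$ and $d^* \in B$, each with $\Delta$ private leaves. When $(u,v)$ arrives, join $a^*$ to the copies of the indices selected by $u$, and join $d^*$ to those selected by $v$. Read the estimate and undo these insertions.

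The table has $n = O(r^9)$ rows. The hubs have degree between $\Delta$ and $2\Delta$, and all other values have degree at most $\ell + 1$. The moment sums $\dd(a)^p \dd(d)^p$ over the walks $a, b, c, d$. If the submatrix has a $1$ selected by both $u$ and $v$, at least $r^2$ walks lead from $a^*$ to $d^*$. So the moment is at least $r^2 \Delta^{2p}$.

Otherwise no walk has both ends at hubs. Among the walks from $a^*$, there are $O(\Delta^2)$ that end at a leaf and $O(\Delta \ell + \ell^3) = O(\ell^4)$ that end in $B_0$. Walks into $d^*$ are symmetric. There are $O(\ell^4 + \ell^2 \Delta) = O(\ell^5)$ walks with neither end at a hub. As $p \ge 2$, the moment is
\[
O\bigl( \Delta^{p+2} + \Delta^p \ell^{p+4} + \ell^{2p+5} \bigr) = O(\Delta^{2p}).
\]

The two cases differ by a factor $\Omega(r^2)$, while $n^{1/5} = O(r^{1.8})$. So the estimate separates them. The median of $O(\log m)$ independent copies makes all answers correct with probability at least $2/3$. Each of the $m^2/r^4$ tables receives $O(n + m\ell) = O(m r^3)$ updates of cost $O(r^{0.9})$. The total time is $O(m^{2.99} \log m)$, a contradiction.
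\end{IEEEproof}

\section{Maintaining Pieces} \label{sec:piece}

We begin the data structure with a rough deterministic estimate.

\subsection{The Combinatorial Construction}

Let $\ell = \lceil \log_2 n \rceil + 1$. To split a set $U$ of rows, label each $t \in U$ by $(D_1, \dotsc, D_k)$, where $D_i$ is $|[t]_i \cap U|$ rounded up to a power of two. The rows with the most frequent label form a \emph{piece} $P$, and $|P| \ge |U| / \ell^k$. Every $i$-block contains at most $D_i$ rows of $P$. Every $i$-block that meets $P$ contains more than $D_i/2$ rows of $U$, so
\begin{equation}
\#\{ i\text{-blocks that meet } P \} \le 2 \ell^k |P| / D_i . \label{blocks}
\end{equation}
Remove $P$ from $U$ and repeat with fresh labels. This gives $O(\ell^{k+1})$ pieces in time $|U| \ell^{O(1)}$.

To handle insertions, keep the rows in buckets $0, \dotsc, \ell - 1$, each split as above. For a new row, find the least $j$ such that this row and buckets $0, \dotsc, j$ hold at most $2^j$ rows together. Move all of them to bucket $j$ and split it afresh. By minimality, more than $2^{j-1}$ of them are new or have moved up. So the amortized time is $\ell^{O(1)}$.

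A deleted row is only marked as such inside its piece. Once a piece has lost half of its original rows, discard it and reinsert the others. There are no more reinsertions than deletions.

Fix an integer $J = O(\ell^{k+2})$ that bounds the number of pieces and satisfies $J \ge 8 \ell^k$.

\subsection{From Pieces to Local Entropy}

Each piece stores its rows in arrays, one for each $i$ and each $i$-block. An \emph{$i$-draw at $t$} picks one of $J$ piece slots uniformly, and then one of $D_i$ positions uniformly in that piece's array for $[t]_i$. It returns the row found there, or a blank if there is no live row. A row $t' \in [t]_i$ in piece $P$ is returned with probability
\[
q_i(t') \coloneqq \frac1{J D_i(P)} \ge \frac1{2Jn} .
\]
Define the \emph{score} of a piece by $\nu(P) \coloneqq \sum_i w_i \ln D_i(P)$.

\begin{proposition} \label{pro:piece}
The pieces can be maintained deterministically in amortized polylogarithmic time, and a draw takes polylogarithmic time. If $P' \subseteq P$ contains at least half of the live rows of $P$, then $\Lambda(P') \ge \nu(P) - \ln J$. For nonempty $R$,
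\[
\bigl| \Lambda(R) - \max_P \nu(P) \bigr| \le \ln J .
\]
\end{proposition}

\begin{IEEEproof}
The time bounds follow from the construction, using balanced search trees for lookups. The set $P'$ has at least a quarter of the original rows of $P$. If $\mathbf X$ is uniform on $P'$, then \eqref{blocks} gives
\[
H(\mathbf X \mid \mathbf X_{S_i}) = \ln |P'| - H(\mathbf X_{S_i}) \ge \ln(D_i / J).
\]
In the other direction, every random row of $R$ satisfies $H(\mathbf X \mid \mathbf X_{S_i}) \le \EE \ln(1/q_i(\mathbf X))$ by Gibbs' inequality.
\end{IEEEproof}

The pieces do not depend on the weights. So this estimate of $e^\Lambda$, within a polylogarithmic factor, holds for all weights simultaneously.

\section{Sampling Trees} \label{sec:tree}

Write $\Oh(x)$ for $x \exp(O(\sqrt{\log n} \log\log n))$. Set
\[
K \coloneqq 2^{\lceil \sqrt{\log_2 n}\, \log_2 \log_2 n \rceil}, \qquad
L \coloneqq 1 + \lceil \log_K n \rceil, \qquad
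\gamma \coloneqq \frac{\eps}{L+4} .
\]
Then $1/\gamma = O(\sqrt{\log n} / \log\log n)$. Let $M$ be as in Lemma~\ref{lem:super}. Fix a threshold $\theta \in [0, \ln n + 1]$.

We are given a set $E$ of rows whose removal makes $\Lambda$ small. We want a set that is $K$ times smaller and works almost as well, or else a guarantee that $\Lambda$ stays near or above $\theta$ after a few deletions. Proposition~\ref{pro:shrink} provides this.

\subsection{From an Entropy Gap to Quick Returns}

Let $\mu$ be a distribution on rows. We work in $L^2(\mu)$, with inner product $\langle \cdot, \cdot \rangle$. Let $\mathsf P_i$ be the conditional expectation given the $i$-block, and let $\mathsf P = \sum_i w_i \mathsf P_i$. This is the transition operator of the \emph{walk of $\mu$}, which picks $i$ with probability $w_i$ and resamples the row inside its $i$-block. It is self-adjoint and preserves $\mu$.

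\begin{lemma} \label{lem:return}
There is a constant $c_0 > 0$, depending only on the weights, with the following property. Let $\mu$ maximize $\Phi$ on a nonempty table $U$, and suppose $\Lambda(U \setminus E) \le \Lambda(U) - \gamma$. Start the walk of $\mu$ from $\mu$. Its first $h$ positions all avoid $E$ with probability at most $e^{-c_0 \gamma (h-1)}$.
\end{lemma}

\begin{IEEEproof}
There is a constant $C_0 \ge 1$ such that all $a_1, \dotsc, a_k, a \ge 0$ satisfy
\begin{equation}
\sum_i w_i a_i^2 - \prod_i a_i^{2 w_i} \le C_0 \sum_i w_i (a_i - a)^2 . \label{amgm}
\end{equation}
Indeed, the right-hand side is least at $a = \sum_i w_i a_i$, and by homogeneity we may assume that this mean is $1$. On the resulting compact set, the right-hand side vanishes only at $(1, \dotsc, 1)$. Near that point the left-hand side is smooth and nonnegative, and it vanishes there. So it vanishes to second order, and the ratio is bounded.

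Let $f \ge 0$ vanish on $E$, and put $f_i = \mathsf P_i f$. Apply \eqref{norm} to $U \setminus E$, where $y_i$ is $f_i^2$ times the $S_i$-marginal of $\mu$. Using \eqref{kkt} for $U$, we obtain
\[
\EE_\mu \Bigl[ \one_{U \setminus E} \prod_i f_i^{2 w_i} \Bigr]
\le e^{-\gamma} \prod_i \| f_i \|^{2 w_i} \le e^{-\gamma} \| f \|^2 .
\]
We also have, pointwise,
\[
\sum_i w_i f_i^2 \le \one_{U \setminus E} \prod_i f_i^{2 w_i} + C_0 \sum_i w_i (f_i - f)^2 .
\]
Outside $E$ this is \eqref{amgm}, and on $E$ it holds because $f = 0$. Each $\mathsf P_i$ is an orthogonal projection, so taking expectations gives
\[
\langle f, \mathsf P f \rangle \le e^{-\gamma} \| f \|^2 + C_0 \bigl( \| f \|^2 - \langle f, \mathsf P f \rangle \bigr).
\]
Since $e^{-\gamma} \le 1 - \gamma/2$, we get $\langle f, \mathsf P f \rangle \le (1 - c_0 \gamma) \| f \|^2$ with $c_0 = 1/(2C_0 + 2)$.

The operator $\mathsf Q = \one_{U \setminus E} \mathsf P \one_{U \setminus E}$ is self-adjoint and has nonnegative entries. Its norm is therefore attained at a nonnegative eigenfunction, and is at most $1 - c_0 \gamma$. The probability in question is $\langle \one_{U \setminus E}, \mathsf Q^{h-1} \one_{U \setminus E} \rangle$.
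\end{IEEEproof}

\subsection{The Random Trees}

The remaining parameters are chosen in this order:
\begin{gather*}
h \coloneqq 1 + \Bigl\lceil \frac1{c_0 \gamma} \ln \frac{2(M + \ln n)}{\gamma} \Bigr\rceil, \qquad
M' \coloneqq M + h \ln(4Jn), \qquad
\delta \coloneqq \frac{\gamma}{16 k M'}, \\
C \coloneqq (J^2 / \delta)^{1 / \min_i w_i}, \qquad
s \coloneqq \lceil C / \delta^2 \rceil, \qquad
\tau \coloneqq (ks + 1)^h .
\end{gather*}
Here $h = O(\sqrt{\log n})$, while $M'$, $1/\delta$, $C$, and $s$ are polylogarithmic. Hence $\tau = \Oh(1)$.

A \emph{tree of height $j$ at $t$} has a root labeled $t$. If $j \ge 1$, the root has $s$ children of each type $i$, labeled by independent $i$-draws at $t$. Every nonblank child is the root of an independent tree of height $j-1$. A tree of height $h$ has at most $\tau$ nodes.

To evaluate a tree, we need sets $E' \subseteq R' \subseteq R$ and a vector $x \in [0,M]^{E'}$. A tree of height $0$ has value $G_0(t) = 0$. For $j \ge 1$ the value is
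\begin{equation}
G_j(t) \coloneqq \sum_i w_i \ln \Bigl( 1 + \frac1s \sum_c \frac{e^{Z(c)}}{q_i(c)} \Bigr) - \theta,
\qquad
Z(c) \coloneqq
\begin{cases}
x_c & \text{if } c \in E', \\
G_{j-1}(c) & \text{otherwise.}
\end{cases} \label{tree}
\end{equation}
The inner sum runs over the children of type $i$ whose labels lie in $R'$, and we identify a child with its label. This is a sampled version of iterating $\TT - \theta$, stopped at $E'$. Write $g_j(t) \coloneqq \EE G_j(t)$.

Induction on $j \le h$ gives three facts.
\begin{itemize}
\item Each logarithm in \eqref{tree} lies in $[0, M']$, and $|G_j(t)| \le M'$.
\item For a fixed tree, $G_j(t)$ is convex in $x$.
\item Its partial derivatives lie in $[0,1]$, and they vanish for rows absent from the tree.
\end{itemize}

\subsection{From Trees to Local Entropy}

Call a piece \emph{high} if $\nu(P) > \theta + \ln J$. A row outside the high pieces satisfies
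\begin{equation}
\prod_i q_i(t)^{w_i} \ge e^{-\theta} J^{-2} . \label{low}
\end{equation}
The next lemma turns inequalities checked only on $E'$ into a bound for the whole table.

\begin{lemma} \label{lem:upper}
Suppose $R'$ avoids the high pieces. Let $F' \subseteq E'$, and suppose $g_h(t) \le x_t + \gamma$ for all $t \in E' \setminus F'$. Then
\[
\Lambda(R' \setminus F') \le \max \{ \theta + 2\gamma,\ \Lambda(R' \setminus E') + \gamma \}.
\]
\end{lemma}

\begin{IEEEproof}
Write $U = R' \setminus F'$, $E'' = E' \setminus F'$, and $\Lambda = \Lambda(U)$. Suppose $\Lambda$ exceeds both terms of the maximum. Let $\mu$ maximize $\Phi$ on $U$. All functions below are considered on the support of $\mu$.

\emph{Step 1: draws find the rows that matter to $\mu$.}
Put $\rho_i(t) = q_i(t) \mu([t]_i) / \mu(t)$. Since $q_i$ sums to at most $1$ on each block, $\EE_\mu \rho_i \le 1$. So with $\mu$-probability at least $1 - k\delta$, all $\rho_i(t)$ are at most $1/\delta$. By \eqref{kkt} and \eqref{low},
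\[
\prod_i \rho_i(t)^{w_i} \ge e^{\Lambda - \theta} J^{-2} \ge J^{-2} .
\]
On that event, therefore, $\rho_i(t)^{w_i} \ge \delta / J^2$ and $\rho_i(t) \ge 1/C$ for every $i$.

Call a row \emph{$i$-good} if $\rho_i \ge 1/C$. Let $\beta_i(t)$ be the conditional probability, under $\mu$ given $[t]_i$, of the rows that are not $i$-good. We have shown that $\EE_\mu \beta_i \le k\delta$.

\emph{Step 2: one level of a tree simulates one step of the walk.}
Fix $t$, $i$, and $1 \le j \le h$. Let $\lambda$ be $\mu$ conditioned on $[t]_i$, and let $W \in [0, M']$ be the $i$th logarithm in \eqref{tree}. Define $z_{j-1}$ to be $x$ on $E''$ and $g_{j-1}$ elsewhere. This is the mean of $Z(c)$ given the label $c$.

For a child $c$ of type $i$ with an $i$-good label, put
\[
\omega_c = \frac{\lambda(c)}{q_i(c)} \le C, \qquad \xi_c = Z(c) + \ln \frac1{\lambda(c)} .
\]
For the other children of type $i$, put $\omega_c = \xi_c = 0$. Let $\bar\omega$ be the average of these $s$ weights. Then $e^W \ge \frac1s \sum_c \omega_c e^{\xi_c}$. Jensen's inequality and $\bar\omega \ln \bar\omega \ge \bar\omega - 1$ give
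\[
\bar\omega W \ge \bar\omega - 1 + \frac1s \sum_c \omega_c \xi_c ,
\]
which also holds when $\bar\omega = 0$. Consequently,
\[
W \ge \frac1s \sum_c \omega_c \xi_c - (M' + 1) \, | \bar\omega - 1 | .
\]
The average $\bar\omega$ has mean $1 - \beta_i(t)$ and variance at most $C/s$. The first term on the right has mean
\[
\sum_{c \ i\text{-good}} \lambda(c) \Bigl( z_{j-1}(c) + \ln \frac1{\lambda(c)} \Bigr).
\]
A row that is not $i$-good has $\lambda(c) > q_i(c) \ge e^{-M'}$. So including those rows adds at most $2M' \beta_i(t)$. Hence
\[
\EE W \ge H(\lambda) + (\mathsf P_i z_{j-1})(t) - 4M' \bigl( \beta_i(t) + \sqrt{C/s} \bigr).
\]
Averaging over $i$ with weights $w_i$ yields
\begin{equation}
g_j \ge r - \theta - \mathrm{err} + \mathsf P z_{j-1} . \label{step}
\end{equation}
Here $r(t)$ is the weighted average of the entropies $H(\lambda)$, so $r \le \ln n$ and $\EE_\mu r = \Lambda$. The function $\mathrm{err}$ is nonnegative and does not depend on $j$. By Step~1,
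\[
\EE_\mu \mathrm{err} \le 4M' (k+1) \delta \le \gamma / 2 .
\]

\emph{Step 3: summing over excursions from $E''$.}
Put $a_0 = \one_{E''}$ and $a_{j+1} = \one_{U \setminus E''} \mathsf P a_j$. Thus $a_j(t)$ is the probability that the walk from $t$ first meets $E''$ at time $j$. Let $a = \sum_{j < h} a_j$, which takes values in $[0,1]$. Since $U \setminus E'' = R' \setminus E'$, Lemma~\ref{lem:return} applies and gives
\[
\eta \coloneqq \EE_\mu (1 - a) \le \frac{\gamma}{2(M + \ln n)} .
\]
Extend $x$ by zero outside $E''$. By \eqref{step} and the self-adjointness of $\mathsf P$, for $0 \le j < h$,
\[
\langle a_j, g_{h-j} \rangle \ge \langle a_j, r - \theta - \mathrm{err} \rangle + \langle \mathsf P a_j, x \rangle + \langle a_{j+1}, g_{h-j-1} \rangle .
\]
These inequalities telescope, and $g_0 = 0$. Therefore
\begin{align*}
\langle \one_{E''}, g_h \rangle
&\ge \langle a, r - \theta \rangle - \gamma/2 + \langle \mathsf P a, x \rangle \\
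&\ge (\Lambda - \theta - \eta \ln n) - \gamma/2 + \bigl( \langle \one_{E''}, x \rangle - \eta M \bigr) \\
&\ge \Lambda - \theta - \gamma + \langle \one_{E''}, x \rangle .
\end{align*}
The hypothesis gives $\langle \one_{E''}, g_h - x \rangle \le \gamma$. So $\Lambda \le \theta + 2\gamma$, a contradiction.
\end{IEEEproof}

\subsection{From Local Entropy to Trees}

Conversely, a suitable vector $x$ exists when a few deletions make $\Lambda$ small. Define
\[
\varphi(x) \coloneqq \sum_{t \in E'} (g_h(t) - x_t)_+ , \qquad
\pi(t') \coloneqq \sum_{t \in E'} \Pr[\, t' \text{ occurs in a tree of height } h \text{ at } t \,].
\]

\begin{lemma} \label{lem:lower}
If $\Lambda(R \setminus D) \le \theta - 2\gamma$, then some $x \in [0,M]^{E'}$ satisfies
\[
\varphi(x) \le 2M' \sum_{t' \in D \cap R'} \pi(t') .
\]
\end{lemma}

\begin{IEEEproof}
Apply Lemma~\ref{lem:super} to $R \setminus D$. On that table it gives $u$ with $\TT u \le u + \theta - \gamma$ and $e^u \ge 1/\gamma$. Let $x = u$ on $E' \setminus D$ and $x = 0$ on $E' \cap D$.

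Let $G'_j$ be the value \eqref{tree} when children with labels in $D$ are also omitted. We claim that $\EE e^{G'_j(t)} \le e^{u(t)}$ for $t \in R' \setminus D$. This is clear for $j = 0$. For $j \ge 1$, H\"older's inequality and induction give
\[
\EE e^{G'_j(t)} \le e^{-\theta} \prod_i \Bigl( 1 + \sum_{c \in [t]_i \setminus D} e^{u(c)} \Bigr)^{w_i}
\le (1 + \gamma) e^{\TT u(t) - \theta} \le e^{u(t)} .
\]
The middle step holds because each sum contains the term $e^{u(t)} \ge 1/\gamma$.

By Jensen's inequality, $\EE G'_h(t) \le x_t$ on $E' \setminus D$. The values $G_h$ and $G'_h$ differ by at most $2M'$, and they agree unless the tree contains a row of $D \cap R'$. So $g_h(t) - x_t$ is at most $2M'$ times the probability of that event. For $t \in E' \cap D$ the same bound holds, as the event is then certain. Sum over $t$.
\end{IEEEproof}

\subsection{Shrinking a Set of Rows}

\begin{proposition} \label{pro:shrink}
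There are a power of two $\Gamma = \Oh(1)$ with $\Gamma \ge K$ and a randomized procedure \textsc{Shrink} as follows. It has access to the pieces of $R$, and it receives $\theta$, a number $b \ge 1$, and a set $E \subseteq R$ with $|E| \le 2b$. In time $\Oh(b)$ it returns either a set $F \subseteq R$ with $|F| \le b/K$ or the word \textsc{high}. With probability $1 - n^{-\omega(1)}$:
\begin{itemize}
\item[(i)] if it returns $F$, then $\Lambda(R \setminus F) \le \max\{ \theta + 2\gamma,\ \Lambda(R \setminus E) + \gamma \}$;
\item[(ii)] if it returns \textsc{high}, then $\Lambda(R \setminus D) > \theta - 2\gamma$ for every $D$ with $|D| \le b/\Gamma$.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
Put $\kappa = \gamma / (36K)$ and $m = \lceil (2M'/\kappa)^2 \rceil$. Let $\Gamma$ be the least power of two that is at least $8JK$ and at least $32 M' K \tau / \kappa$. All trees below have height $h$.

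\emph{Stage 1: high pieces.}
If a high piece has at least $2b/\Gamma$ live rows, return \textsc{high}. This is correct by Proposition~\ref{pro:piece}. Otherwise let $F_1$ be the set of live rows in high pieces. Then $|F_1| \le 2Jb/\Gamma \le b/(4K)$.

\emph{Stage 2: frequently sampled rows.}
Sample one tree at each row of $E$. Let $F_2$ consist of the rows that occur in at least $8K\tau$ of these trees. Then $|F_2| \le b/(4K)$. Put
\[
R' = R \setminus (F_1 \cup F_2), \qquad E' = E \cap R' .
\]
By Chernoff's bound, a row expected to occur in more than $16K\tau$ of the trees escapes $F_2$ with probability at most $e^{-2K\tau}$. So, except with probability $n^{-\omega(1)}$,
\begin{equation}
\pi(t) \le 16 K \tau \qquad \text{for all } t \in R' . \label{light}
\end{equation}
Assume \eqref{light} from now on.

\emph{Stage 3: finding $x$.}
Let $\bar G(t)$ be the average of $G_h(t)$ over $m$ independent trees, and let
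\[
\tilde\varphi(x) \coloneqq \EE \sum_{t \in E'} (\bar G(t) - x_t)_+ .
\]
This function is convex. Since $\EE | \bar G(t) - g_h(t) | \le M'/\sqrt m \le \kappa/2$, we have $\varphi \le \tilde\varphi \le \varphi + \kappa b$.

Sampling the trees and differentiating \eqref{tree} gives an unbiased subgradient of $\tilde\varphi$ in time $\Oh(b)$. Its coordinate $t$ has absolute value at most $1 + N_t/m$, where $N_t$ counts the sampled trees containing $t$. The variable $N_t/m$ has mean $\pi(t)$ and variance at most $\pi(t)$. By \eqref{light}, the expected squared norm of the subgradient is $O(b K^2 \tau^2)$.

We use the standard guarantee for projected stochastic subgradient descent \cite{NJLS}. On a compact convex set of diameter $d$, with unbiased subgradients of second moment at most $\sigma^2$, the average of $I$ iterates has expected error $O(d \sigma / \sqrt I)$. Our box has diameter at most $M \sqrt{2b}$. So $I = O((M K \tau / \kappa)^2) = \Oh(1)$ steps produce an $x$ with
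\begin{equation}
\EE \varphi(x) \le \min \varphi + 2 \kappa b . \label{sgd}
\end{equation}

\emph{Stage 4: checking $x$.}
Compute $\bar G(t)$ for this $x$ from fresh trees, and put
\[
F_3 \coloneqq \{ t \in E' : \bar G(t) > x_t + 2\gamma/3 \}.
\]
If $|F_3| \le b/(2K)$, return $F = F_1 \cup F_2 \cup F_3$. Otherwise repeat Stages 3 and 4. After $\lceil \log_2^2 n \rceil$ unsuccessful attempts, return \textsc{high}. The bounds on the time and on $|F|$ hold for every outcome.

\emph{Correctness.}
By Hoeffding's inequality, an average in Stage~4 differs from $g_h(t)$ by more than $\gamma/3$ with probability $e^{-\Omega(K^2)} = n^{-\omega(1)}$. So we may assume that this never happens.

Suppose $F$ is returned. Then $g_h(t) \le x_t + \gamma$ on $E' \setminus F_3$. We have $R \setminus F = R' \setminus F_3$ and $R' \setminus E' \subseteq R \setminus E$. So Lemma~\ref{lem:upper} gives (i).

For (ii), suppose some $D$ with $|D| \le b/\Gamma$ has $\Lambda(R \setminus D) \le \theta - 2\gamma$. Lemma~\ref{lem:lower} and \eqref{light} give
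\[
\min \varphi \le 32 M' K \tau b / \Gamma \le \kappa b .
\]
By \eqref{sgd} and Markov's inequality, each attempt independently has $\varphi(x) \le 6 \kappa b$ with probability at least $1/2$. Every row of $F_3$ contributes more than $\gamma/3$ to $\varphi(x)$. So such an attempt has $|F_3| \le 18 \kappa b / \gamma = b/(2K)$ and succeeds. Thus \textsc{high} is returned with probability $n^{-\omega(1)}$.
\end{IEEEproof}

\section{Maintaining the Sharp Constant} \label{sec:main}

Each call of \textsc{Shrink} may lose $\gamma$. We arrange the calls so that every output depends on chains of at most $L$ of them.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Maintain the pieces of Section~\ref{sec:piece}. Put
\[
b_j = K^{L-1-j}, \qquad p_j = \max\{ 1, b_j / \Gamma \}.
\]
Then $b_0 \ge n$ and $b_{L-1} = p_{L-1} = 1$. The periods $p_j$ are powers of two, and $p_{j+1}$ divides $p_j$.

For each multiple $\theta$ of $\gamma$ in $[0, \ln n + 3\gamma]$, keep levels $0, \dotsc, L$. Level $j$ holds a set $E_j \subseteq R$, with $E_0 = R$, and is either awake or asleep. Initially all levels are awake and all sets are empty. An inserted row is added to the sets of all awake levels, and a deleted row is removed from them. After update number $v$, run the following loop.
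\begin{itemize}
\item[] $>$ For $j = 0, \dotsc, L-1$, if level $j$ is awake and $p_j$ divides $v$:
\item[] ~~~$>$ Call $\textsc{Shrink}(\theta, b_j, E_j)$.
\item[] ~~~$>$ If it returns $F$, set $E_{j+1} = F$ and wake level $j+1$.
\item[] ~~~$>$ If it returns \textsc{high}, put all levels after $j$ to sleep.
\end{itemize}
The awake levels always form an initial segment. Call $\theta$ \emph{low} if level $L$ is awake.

\emph{Running time.}
Whenever $E_{j+1}$ is passed to \textsc{Shrink}, at most $p_j - 1 \le b_j/K$ updates have occurred since it was last set. So $|E_{j+1}| \le 2 b_{j+1}$, and all calls are legal. Level $j$ spends time $\Oh(b_j)$ at most once every $p_j \ge b_j / \Gamma$ updates. There are polylogarithmically many levels and thresholds, so the amortized time is $\Oh(1)$.

\emph{Correctness.}
Assume that the latest call at every level and every threshold satisfies (i) and (ii). Each call uses fresh random bits, and its guarantee concerns only the table at the time of the call. So the assumption holds with probability $1 - n^{-\omega(1)}$, however the updates were chosen.

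Between two assignments to $E_j$, the set $R \setminus E_j$ can only shrink. A new assignment to $E_j$ with $j < L$ is followed at once by a call at level $j$. Hence (i) and induction, starting from $\Lambda(R \setminus E_0) = -\infty$, show that every awake level satisfies
\[
\Lambda(R \setminus E_j) \le \theta + (j+1) \gamma .
\]
If $\theta$ is low, then $E_L$ has just been computed and has size at most $1/K$. So it is empty, and
\begin{equation}
\Lambda(R) \le \theta + (L+1) \gamma . \label{islow}
\end{equation}
If $\theta$ is not low, let $j$ be the last awake level. Its latest call returned \textsc{high}, and at most $p_j - 1 \le b_j / \Gamma$ rows have been deleted since. By (ii) and monotonicity,
\begin{equation}
\Lambda(R) > \theta - 2\gamma . \label{ishigh}
\end{equation}

The largest threshold exceeds $\ln n + 2\gamma$, so it is low by \eqref{ishigh}. Let $\theta^*$ be the least low threshold, and output $\widehat\Lambda = \theta^* + (L+1)\gamma$. (If a failure leaves no low threshold, output $\ln n$.) By \eqref{islow}, $\Lambda(R) \le \widehat\Lambda$. If $\theta^* > 0$, then \eqref{ishigh} for $\theta^* - \gamma$ gives $\Lambda(R) > \theta^* - 3\gamma$. If $\theta^* = 0$, the same follows from $\Lambda(R) \ge 0$. Hence $\widehat\Lambda \le \Lambda(R) + (L+4)\gamma = \Lambda(R) + \eps$.
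\end{IEEEproof}

\section{Conclusion}

Under the OMv conjecture, caterpillar moments already become expensive to maintain at spines of four vertices. The sharp constant of each caterpillar inequality is at least as tight, and it can be maintained to any fixed accuracy in subpolynomial time. The same holds for the limit of infinitely long spines, which is the largest singular value.

The update time of Theorem~\ref{thm:main} is amortized, its outputs are correct only with high probability, and we have not implemented it. We leave open whether the same accuracy is possible deterministically or in polylogarithmic time.

\end{document}
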